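# Privacy within the Sampling Error: How Much Can Dataset Condensation Help Privacy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset condensation (DC) replaces $n$ records by $m\ll n$ synthetic ones. Dong, Zhao and Lyu (2022) proved that, for distribution matching with a linear feature extractor, removing a record changes the law of the trained model by $O(m/n)$ in KL divergence. They argued informally that this extends to non-linear extractors. Under their assumptions on training, we determine the optimal trade-off between leakage and matching error in both cases.

For every extractor and every condensation algorithm, a random perturbation of the matching target of total norm at most $\eta$ gives leakage $O(m/(\eta n)^2)$. The bound holds for every dataset and record, and involves no dimension. In particular, the rate $O(m/n)$ holds for all extractors at the cost of a perturbation of order $n^{-1/2}$, the order of the sampling error. For linear extractors we obtain $O(m^2/(n^2(1+m\eta)))$. We prove matching lower bounds for both rates. They also show that the perturbation is necessary: with a two-layer ReLU extractor, exact matching leaks a constant amount however large $n$ is.

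## 1 Introduction

A trained model can reveal whether a given record was used to train it. Dataset condensation is a natural candidate for limiting this leakage, since the model sees the $n$ records only through $m\ll n$ synthetic samples.

Dong et al. (2022) made this idea quantitative for distribution matching (DM). They model training as sampling from a Gibbs distribution with a Lipschitz loss. Their main result, Proposition 4.10, bounds by $O(m/n)$ the KL divergence between the models obtained with and without one record. The extractor must be linear, and the record must not be used for initialization. As Carlini et al. (2022) stressed, linear DM only translates the initial synthetic set, so the case that matters in practice is the non-linear one.

That case has two difficulties. The DM loss is non-convex, so its minimizer can jump when a record is removed. Also, the feature space is typically infinite-dimensional, so adding noise to every feature, as the Gaussian mechanism does, produces a perturbation of infinite norm.

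We overcome both by choosing the perturbation according to what the learner can detect. A Gibbs learner extracts only $O(m)$ nats from $m$ samples, and we show that this quantity can take the place of the feature dimension. The condensation algorithm and the learner are left unchanged.

Our contributions are as follows, with Lipschitz constants and norm bounds suppressed.

- **Arbitrary extractors.** Moving the target by at most $\eta$ gives leakage $O(m/(\eta n)^2)$ for any condensation algorithm, including on records used for initialization (Theorem 4.6). This is $O(m/n)$ at $\eta=n^{-1/2}$, $O(m^2/n^2)$ at $\eta=m^{-1/2}$, and $O(m/n^2)$ at constant $\eta$.
- **Linear extractors.** In the setting of Dong et al., the leakage is $O(m^2/(n^2(1+m\eta)))$ (Theorem 4.7).
- **Optimality.** No condensation method improves either rate, throughout the range where the leakage is at most a constant (Theorem 5.1). For exact minimizers, the extension of the $O(m/n)$ bound to non-linear extractors is false.

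The results are information-theoretic. The perturbations solve convex programs that we do not know how to solve efficiently. They also depend on the training loss, which we show is unavoidable.

## 2 Background and Related Work

### 2.1 Dataset Condensation

Condensation originates with Wang et al. (2018). Later methods match gradients (Zhao et al., 2021), fit kernel inducing points (KIP; Nguyen et al., 2021), or match distributions (Zhao & Bilen, 2021).

DM compares the mean features of the target set $T$ and the synthetic set $S$ under a random network and a random augmentation. Let $\phi(x)$ be the feature vector of $x$, viewed as a square-integrable function of this randomness. Then $\phi$ takes values in a Hilbert space $\mathcal H$, and the DM loss is

$$\|\mu_S-\mu_T\|^2,\qquad \mu_T=\frac1{|T|}\sum_{x\in T}\phi(x).$$

We call $\phi$ the extractor and $\mu_T$ the matching target. After normalization, a Gaussian linear extractor is isometric to $\phi(x)=x$. In that case DM returns $s_i=a_i+\mu_T$, where $a_1,\dots,a_m$ is the centered initialization (Dong et al., 2022, Proposition 4.4).

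### 2.2 Membership Privacy

**Gibbs learners.** Carlini et al. (2022) observed that the Gibbs learner is the exponential mechanism of McSherry & Talwar (2007). Two consequences are standard, and we do not claim them. First, $\varepsilon$-differential privacy (DP) implies KL divergence at most $\varepsilon^2/2$ (Bun & Steinke, 2016), so exact linear DM has leakage $O(m^2/n^2)$. Second, amplification by subsampling (Balle et al., 2018) gives the same leakage for a random subset of size $m$, whose matching error is $O(m^{-1/2})$.

**Noisy embeddings.** Balog et al. (2018), Harder et al. (2021) and Zheng & Li (2023) add noise to mean features. Nikolov (2023) and Ding et al. (2026) prove error rates for private Euclidean query release and for private kernel matching. These mechanisms protect the released data itself, which is more than we ask. Their error bounds depend on the number of features, the size of the data domain, or properties of the kernel.

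**Bounded information.** A bound on the mutual information between data and model (Xu & Raginsky, 2017) controls the average leakage of independent records. It does not control a fixed record of a fixed dataset. McGregor et al. (2010) convert low-communication protocols into private ones. Linder et al. (2025) and Afzali et al. (2026) privately evaluate black-box functions with finite or finite-dimensional range, measuring the perturbation by the number of records removed.

**Methods used here.** Stability through relative-entropy regularization appears in Bousquet & Elisseeff (2002). In Proposition 4.3 we regularize the law of the downstream model and add a bias penalty. The duality and resolvent argument for Proposition 4.4 adapts Ball's (1992) method for Lipschitz extension to relative entropy; see also Mendel & Naor (2013). The lower bounds use fingerprinting (Bun et al., 2014; Dwork et al., 2015) with the Beta priors of Steinke & Ullman (2017).

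## 3 Problem Statement

A curator condenses $T$ into $S$, trains a model $\theta$ on $S$, and releases $\theta$.

**Adversary Goal.** Given $T$ and $x\in T$, the adversary must decide whether the curator held $T$ or $T\setminus\{x\}$.

**Adversary Knowledge.** The adversary knows both datasets, all algorithms and all parameters of the released model. The curator's random choices and the synthetic set stay hidden. The theorem of Dong et al. likewise concerns only the model.

**Adversary Capacity.** The adversary is computationally unbounded.

## 4 Theoretical Analysis

**Overview.** Section 4.1 fixes the assumptions. Section 4.2 gives two ways to perturb a matching target so that the law of the model varies slowly with it. Section 4.3 derives the privacy bounds. Proofs are in the appendices.

### 4.1 Assumptions & Notations

As in Dong et al., we treat one class. Let $\mathbb B$ be the closed ball of radius $B$ about the origin of $\mathbb R^d$. A dataset is a non-empty finite multiset of records from a set $\mathcal X$. The first two conditions of Assumption 4.2, together with Assumption 4.1, are their Assumptions 4.8 and 4.9.

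**Assumption 4.1 (Gibbs learner).** Given $S=(s_1,\dots,s_m)$, the model has law $\mathbb P(\cdot\mid S)$ with density proportional to $\exp(-\sum_i l(\theta,s_i))$ with respect to a fixed measure.

**Assumption 4.2 (Bounds).** Records and synthetic samples lie in $\mathbb B$. Each $l(\theta,\cdot)$ is $L$-Lipschitz on $\mathbb B$. The extractor $\phi:\mathbb B\to\mathcal H$ satisfies $\|\phi\|\le R$ on $\mathcal X$.

A condensation method is a possibly randomized map from datasets to $\mathbb B^m$. On input $T$ it induces the model law $p_T=\mathbb E_S\,\mathbb P(\cdot\mid S)$. For $n\ge2$, its *leakage* is

$$\mathrm{Leak}_n=\sup_{|T|=n,\ x\in T}D_{KL}\big(p_T\,\|\,p_{T\setminus\{x\}}\big).$$

Our upper bounds hold for the larger quantity $J(p,q)=D_{KL}(p\|q)+D_{KL}(q\|p)$.

Define the optimal and excess matching errors by

$$\mathrm{OPT}(T)=\inf_{S\in\mathbb B^m}\|\mu_S-\mu_T\|,\qquad \mathrm{exc}(S,T)=\|\mu_S-\mu_T\|-\mathrm{OPT}(T).$$

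A method is *$\eta$-accurate* if $\mathbb E\,\mathrm{exc}(S,T)\le\eta$ for every $T$ of size $n$.

For a family of laws $(K_U)$ and a distribution $\pi$ on its indices, $\pi K$ denotes the mixture $\mathbb E_{U\sim\pi}K_U$.

### 4.2 Analysis of the Matching Target

In the first proposition, $K_U$ stands for the law of the model obtained by condensing $U$ and then training, and $y_U$ stands for $\mu_U$. No continuity of $U\mapsto K_U$ is assumed.

**Proposition 4.3 (Bounded likelihood ratios).** *Let $\mathcal D$ be a set and $M>0$. For $U\in\mathcal D$, let $y_U\in\mathcal H$ and let $K_U$ be a law with $|\log(dK_U/dp_0)|\le M$, where $p_0$ is a fixed law. For all $\eta,\zeta>0$ there are finitely supported distributions $(\pi_T)_{T\in\mathcal D}$ on $\mathcal D$ such that:*

1. *$\|y_U-y_T\|\le\eta$ for every $U$ in the support of $\pi_T$;*
2. *for all $T,T'\in\mathcal D$,*
$$J(\pi_TK,\pi_{T'}K)\le\frac{12M}{\eta^2}\|y_T-y_{T'}\|^2+\zeta .$$

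The proof is in Appendix A. When $\mathcal D$ is finite, one can take $\zeta=0$ and let $\pi_T$ be any minimizer of

$$\mathbb E_\pi\|y_U-y_T\|^2+\|\mathbb E_\pi y_U-y_T\|^2+\frac{\eta^2}{6M}\,D_{KL}(\pi K\|p_0).\tag{1}$$

The entropy term is applied to the model law, so it is bounded regardless of the size of $\mathcal D$. The middle term makes the bound quadratic in $\|y_T-y_{T'}\|$.

If the model law is already continuous in the target, then only the information available at scale $\eta$ matters.

**Proposition 4.4 (General modulus).** *Let $Y\subset\mathcal H$ be finite and let $(K_y)_{y\in Y}$ be laws with*
$$D_{KL}(K_y\|K_{y'})\le\omega(\|y-y'\|^2),$$
*where $\omega:[0,\infty)\to[0,\infty)$ is concave, non-decreasing and positive on $(0,\infty)$. For every $\eta>0$ there are distributions $(\pi_y)_{y\in Y}$ on $Y$ such that, for all $y,y'\in Y$,*

$$\mathbb E_{u\sim\pi_y}\|u-y\|^2\le\eta^2,\qquad J(\pi_yK,\pi_{y'}K)\le\frac{2\omega(\eta^2)}{\eta^2}\|y-y'\|^2 .$$

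*The same holds for compact $Y$ if $\omega(t)\to0$ as $t\to0$.*

The proof is in Appendix B.

**Remark 4.5 (Exact matching is unstable).** Take $d=m=1$ and the random ReLU feature $\max(\vartheta x,0)$ with $\vartheta\sim\mathcal N(0,1)$. This extractor is isometric to $x\mapsto(x_+,x_-)/\sqrt2$. Let $T$ contain equally many copies of $1$ and $-1$. After a copy of $-1$ is removed, the DM minimizer exceeds $1/2$. After a copy of $1$ is removed, it is below $-1/2$. With $\theta\in\{\pm1\}$ and $l(\theta,s)=1-\theta s$, the two model laws have total variation distance at least $\tanh(1/2)$. One of them is therefore at constant distance from $p_T$, for every even $n$. Theorem 5.1 shows that the problem persists for large $m$.

### 4.3 Privacy Bound of Models Trained on Synthetic Data

The following theorem is our main result.

**Theorem 4.6 (Arbitrary extractors).** *Suppose Assumptions 4.1 and 4.2 hold. Let $A$ be any condensation method, $n\ge2$ and $\eta>0$. There is a randomized map $T\mapsto U$ on datasets of size $n-1$ or $n$ such that $\|\mu_U-\mu_T\|\le\eta$ always, and such that the method $T\mapsto A(U)$ satisfies*

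$$J\big(p_T,p_{T\setminus\{x\}}\big)\le100\,LBR^2\,\frac{m}{\eta^2n^2}\qquad\text{for all }|T|=n,\ x\in T .$$

*If $A$ has excess error at most $\xi$ on every input, always or in expectation, then the new method has excess error at most $\xi+2\eta$ in the same sense.*

At $\eta=R/\sqrt n$ the theorem gives

$$\mathrm{Leak}_n\le100\,LB\,\frac mn .$$

For $n$ independent records, $R/\sqrt n$ is also the worst-case root-mean-square distance from $\mu_T$ to its population value. The cost of privacy is thus of the order of the sampling error.

For linear extractors the dependence on $\eta$ is better.

**Theorem 4.7 (Linear extractors).** *Suppose Assumptions 4.1 and 4.2 hold with $\phi(x)=x$. Let $Y$ be the closed convex hull of $\mathcal X$. Fix a centered initialization $a_1,\dots,a_m$ with $a_i+Y\subseteq\mathbb B$. For every $\eta\ge0$ there is a randomized map $\mu_T\mapsto u\in Y$ such that $S=(a_i+u)_{i\le m}$ has expected DM loss at most $\eta^2$ and*

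$$J\big(p_T,p_{T\setminus\{x\}}\big)\le\frac{4B^2}{n^2}\min\Big\{L^2m^2,\ \frac{4Lm}{\eta}\Big\}\qquad\text{for all }|T|=n\ge2,\ x\in T .$$

At $\eta=0$ this is the algorithm analysed by Dong et al. The second term of the minimum improves on the standard bound once $\eta>4/(Lm)$. Both theorems are proved in Appendix C.

**Remark 4.8 (Other DC objectives).** Suppose an objective is, for each $S$, a $C$-Lipschitz function of $\mu_T$ for some bounded $\phi$. A minimizer for $U$ is then within $2C\eta$ of optimal for $T$. This covers Euclidean gradient matching over a fixed distribution of networks, with gradients as features. It also covers KIP when the kernel, the labels and the norm of the predictor are bounded, because the mean squared loss is linear in the second moment of the feature–label vector.

**Remark 4.9 (Other learners).** Theorem 4.6 uses the Gibbs assumption only to obtain $M=2LBm$ in Proposition 4.3. For any learner with such a bound $M$, the leakage is at most $50MR^2/(\eta n)^2$. For example, take an arbitrary learner with $N$ possible outputs, and replace its output by a uniform one with probability $\gamma$. Then $M=\log(N/\gamma)$ is valid.

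**Connection to DP.** For $\varepsilon>0$,

$$\int(p-e^\varepsilon q)_+\le\int_{\{p>e^\varepsilon q\}}(p-q)\le\frac{J(p,q)}{\varepsilon}.$$

Theorem 4.6 therefore gives $(\varepsilon,\delta)$-DP between datasets of sizes $n$ and $n-1$, with $\delta=100LBR^2m/(\varepsilon\eta^2n^2)$. For fixed $\varepsilon$ and $\eta$, this is $o(1/n)$ whenever $m=o(n)$. By Pinsker's inequality, every membership attack has advantage at most $5R\sqrt{LBm}/(\eta n)$.

## 5 Evaluation of the Bounds

We compare the upper bounds with lower bounds and with earlier mechanisms. In the lower bounds, $\mathcal X=\mathbb B$ is a unit ball, the loss is non-negative, and the base measure of the learner is uniform on a finite set.

### 5.1 Optimality

**Theorem 5.1 (Lower bounds).** *There is an absolute constant $c>0$ such that the following holds for $m\ge10^4$, $n\ge3m$ and $0\le\eta\le1/100$.*

1. *For the linear extractor in some dimension $d\le m$, there is a $1$-Lipschitz loss for which every $\eta$-accurate method has*
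$$\mathrm{Leak}_n\ge c\,\frac{m^2}{n^2(1+m\eta)} .$$
2. *In some dimension $d\le m$, there are an extractor consisting of an affine map followed by ReLU, with $R\le4$, and a $6$-Lipschitz loss for which every $\eta$-accurate method has*
$$\mathrm{Leak}_n\ge c\,\min\Big\{1,\ \frac{m}{\eta^2n^2}\Big\}.$$

The proof is in Appendix D. The method may depend on the loss and need not be efficient.

Part 2 shows that leakage $O(m/n)$ requires $\eta=\Omega(n^{-1/2})$ when $m=o(n)$. At $\eta=0$, it shows that exact DM has constant leakage under any rule for breaking ties. The restriction of $S$ to the ball is not the cause: if the extractor is composed with radial projection onto the ball, the constrained and unconstrained optima agree.

The next result explains why the perturbation depends on the loss, and why the DP guarantee has the form it does.

**Proposition 5.2.** *Let $m$ divide $n$, let $n\ge24m$, and let $\eta\le1/(12\sqrt n)$. There is an extractor with $R\le1$ such that:*

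1. *for every $\eta$-accurate method, some $4$-Lipschitz loss gives $\mathrm{Leak}_n\ge1/8$;*
2. *for one fixed $4$-Lipschitz loss, no $\eta$-accurate method yields a $(1/5,\delta)$-DP model with $\delta<m/(11n)$.*

The proof is in Appendix E. At $\eta=1/(12\sqrt n)$, part 2 matches the value of $\delta$ obtained in Section 4.3 up to a constant.

### 5.2 Comparison with Different Mechanisms

The table gives orders of magnitude for fixed $L$, $B$ and $R$.

| Method | Extractor | Excess error | Leakage |
|---|---|---|---|
| Exact DM (Dong et al., 2022) | linear | $0$ | $m/n$ |
| Exact DM, standard DP analysis | linear | $0$ | $m^2/n^2$ |
| Random subset | any | $m^{-1/2}$ | $m^2/n^2$ |
| Gaussian noise on the target | $F$ features | $\eta$ | $F/(\eta n)^2$ |
| **Theorem 4.6** | any | $\eta$ | $m/(\eta n)^2$ |
| **Theorem 4.7** | linear | $\eta$ | $m^2/(n^2(1+m\eta))$ |

The random subset, which Carlini et al. (2022) used as a baseline, lies on the optimal curve at the single scale $\eta=m^{-1/2}$. Theorem 4.6 attains the whole curve.

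## 6 Discussion and Conclusion

We have found the optimal worst-case trade-off between matching error and model leakage, for both linear and arbitrary extractors. Exact condensation does not guarantee privacy. However, the small size of the synthetic set allows a suitable perturbation of the order of the sampling error to give leakage $O(m/n)$, and no smaller order of error suffices.

The main open question is computational. Program (1) involves the model law for every candidate dataset, and it would be useful to know for which extractors and learners it can be solved efficiently. A second question is the exact rate for $\eta<\sqrt m/n$, where the worst-case leakage is already at least a constant.

## A Proof of Proposition 4.3

Let $f_U=dK_U/dp_0$ and $\tau=\eta^2/(6M)$. In the Hilbert space $\mathbb R\oplus\mathcal H\oplus L^2(p_0)$, let $\mathcal Z$ be the closed convex hull of the points

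$$z_U=(\|y_U\|^2,\ y_U,\ f_U),\qquad U\in\mathcal D .$$

Every $(a,b,f)\in\mathcal Z$ has $a\ge\|b\|^2$, and $f$ is a probability density with values in $[e^{-M},e^M]$. For $\mu\in\mathcal H$, define

$$F_\mu(a,b,f)=\big(a-2\langle b,\mu\rangle+\|\mu\|^2\big)+\|b-\mu\|^2+\tau\int f\log f\,dp_0 .$$

At the point $\mathbb E_\pi z_U$, with $\mu=y_T$, this equals (1).

The function $F_\mu$ is convex and continuous on $\mathcal Z$. Its first term is at least $\|b-\mu\|^2$ and its last term is non-negative. Its sublevel sets are therefore bounded, hence weakly compact, so it has a minimizer $z=(a,b,f)$. Differentiating along the segment from $z$ to any $z'=(a',b',f')\in\mathcal Z$ gives

$$\Gamma(z'):=a'-a+\langle b'-b,\,2b-4\mu\rangle+\tau\int(f'-f)\log f\,dp_0\ \ge\ 0.\tag{2}$$

Differentiation under the integral is valid because the densities are bounded above and below.

**Stability.** Let $z'$ minimize $F_{\mu'}$. Add (2) to the corresponding inequality with the roles of $z$ and $z'$ exchanged. This gives

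$$\tau\int(f-f')\log\frac f{f'}\,dp_0\le4\langle b'-b,\mu'-\mu\rangle-2\|b'-b\|^2\le2\|\mu-\mu'\|^2 .$$

Hence

$$J(fp_0,f'p_0)\le\frac{12M}{\eta^2}\|\mu-\mu'\|^2.\tag{3}$$

**Size of the perturbation.** Take $\mu=y_T$. Comparing $z$ with $z_T$ gives

$$2\|b-\mu\|^2\le F_\mu(z)\le F_\mu(z_T)\le\tau M,$$

so $\|b-\mu\|\le\eta/\sqrt{12}$. Suppose $v=y_U-\mu$ has norm greater than $\eta$. Since $\Gamma(z_T)\ge0$ and $|\log f|\le M$,

$$\begin{aligned}\Gamma(z_U)&\ge\Gamma(z_U)-\Gamma(z_T)\\&=\|v\|^2+2\langle v,b-\mu\rangle+\tau\int(f_U-f_T)\log f\,dp_0\\&\ge\eta^2\Big(1-\frac2{\sqrt{12}}-\frac13\Big)\ge\frac{\eta^2}{12}.\end{aligned}\tag{4}$$

Choose finitely supported distributions $\pi_j$ with $\mathbb E_{\pi_j}z_U\to z$. The function $\Gamma$ is affine and continuous, and $\Gamma(z)=0$, so $\mathbb E_{\pi_j}\Gamma(z_U)\to0$. By (2) and (4), the mass that $\pi_j$ gives to $\{U:\|y_U-y_T\|>\eta\}$ tends to zero. Condition $\pi_j$ on the complement of this set. The resulting distributions satisfy part 1, and their mixture densities still converge to $f$ in $L^1(p_0)$.

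Finally, $(s,t)\mapsto(s-t)\log(s/t)$ is Lipschitz on $[e^{-M},e^M]^2$. So there is an $L^1$ tolerance, depending only on $M$ and $\zeta$, within which approximating both densities changes $J$ by at most $\zeta$. For each $T$, let $\pi_T$ be a conditioned $\pi_j$ that meets this tolerance. Part 2 follows from (3).

If $\mathcal D$ is finite, then $z=\mathbb E_\pi z_U$ for some $\pi$. This $\pi$ satisfies part 1 by (2) and (4), and no approximation is needed. ∎

## B Proof of Proposition 4.4

**Reduction to a weighted inequality.** Let $Y$ be finite with at least two points, and put $C=2\omega(\eta^2)/\eta^2$. For a family $\pi=(\pi_y)$, define

$$g_y(\pi)=\frac{\mathbb E_{\pi_y}\|u-y\|^2}{\eta^2},\qquad g_{yy'}(\pi)=\frac{J(\pi_yK,\pi_{y'}K)}{C\|y-y'\|^2},$$

where $\{y,y'\}$ ranges over unordered pairs of distinct points. We must make all these functions at most $1$.

They are bounded, convex and lower semicontinuous on a product of simplices. By the minimax theorem, it suffices to show that for all weights $\lambda_y,\beta_{yy'}\ge0$, with totals $\Lambda$ and $\beta$, some $\pi$ satisfies

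$$\sum_y\lambda_yg_y(\pi)+\sum_{\{y,y'\}}\beta_{yy'}g_{yy'}(\pi)\le\Lambda+\beta.\tag{5}$$

Since the functions are bounded, we may assume that all weights are positive.

**A reversible chain.** Put $w_{yy'}=\beta_{yy'}/\|y-y'\|^2$ and consider the Markov generator

$$(Qf)(y)=\frac1{\lambda_y}\sum_{y'\ne y}w_{yy'}\big(f(y')-f(y)\big).$$

It is self-adjoint for $\langle f,h\rangle_\lambda=\sum_y\lambda_yf(y)h(y)$, and

$$-\langle Qf,h\rangle_\lambda=\sum_{\{y,y'\}}w_{yy'}\big(f(y)-f(y')\big)\big(h(y)-h(y')\big).\tag{6}$$

Let $t=\Lambda\eta^2/(2\beta)$ and

$$G=(I-tQ)^{-1}=\int_0^\infty e^{-s}e^{stQ}\,ds .$$

This is a stochastic matrix and $\lambda_yG(y,u)$ is symmetric. Therefore

$$\langle(I-G)f,h\rangle_\lambda=\frac12\sum_{y,u}\lambda_yG(y,u)\big(f(y)-f(u)\big)\big(h(y)-h(u)\big).\tag{7}$$

We take $\pi_y=G(y,\cdot)$.

**Size of the perturbation.** Since $1-(1+s)^{-1}\le s$ for $s\ge0$, we have $I-G\preceq-tQ$. Apply this to each coordinate function in an orthonormal basis of the span of $Y$, and sum. By (6) and (7),

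$$\sum_{y,u}\lambda_yG(y,u)\|y-u\|^2\le2t\beta=\Lambda\eta^2.\tag{8}$$

So the first sum in (5) is at most $\Lambda$.

**Stability.** The laws $K_y$ are mutually absolutely continuous, so they have positive densities with respect to any one of them. Fix $\theta$, let $f(y)$ be the density of $K_y$ at $\theta$, and put $q=Gf$. Then $q(y)$ is the density of $\pi_yK$ at $\theta$, and $-tQq=f-q$. Monotonicity of the logarithm gives

$$-t\langle Qq,\log q\rangle_\lambda=\langle f-q,\log q\rangle_\lambda\le\langle f-q,\log f\rangle_\lambda=\langle(I-G)f,\log f\rangle_\lambda .$$

Expand the two ends by (6) and (7), and integrate over $\theta$. All terms are non-negative, and we obtain

$$\begin{aligned}t\sum_{\{y,y'\}}w_{yy'}J(\pi_yK,\pi_{y'}K)&\le\frac12\sum_{y,u}\lambda_yG(y,u)J(K_y,K_u)\\&\le\sum_{y,u}\lambda_yG(y,u)\,\omega(\|y-u\|^2)\le\Lambda\,\omega(\eta^2).\end{aligned}$$

The last step uses Jensen's inequality and (8). The second sum in (5) is thus at most $\Lambda\omega(\eta^2)/(tC)=\beta$. This proves the finite case.

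**Compact $Y$.** By Pinsker's inequality, $y\mapsto K_y$ is continuous in total variation. Hence $\pi\mapsto(\pi K)(E)$ is weakly continuous for each event $E$. KL divergence is the supremum of its values on finite partitions, so $J(\pi K,\pi'K)$ is weakly lower semicontinuous in $(\pi,\pi')$.

Let $\mathcal P(Y)$ be the space of laws on $Y$ with the weak topology. Each required inequality defines a closed subset of the compact product $\mathcal P(Y)^Y$. Any finitely many of them involve only finitely many points, and can be satisfied by the finite case. By compactness, all of them can be satisfied together. ∎

## C Proofs of Theorems 4.6 and 4.7

For $S,S'\in\mathbb B^m$, let

$$\Delta(\theta)=\sum_i\big(l(\theta,s_i')-l(\theta,s_i)\big),\qquad D=L\sum_i\|s_i-s_i'\| .$$

Then $|\Delta|\le D$, and

$$\log\frac{d\mathbb P(\cdot\mid S)}{d\mathbb P(\cdot\mid S')}=\Delta+\log\mathbb E\big[e^{-\Delta}\mid S\big]\in[-2D,2D].\tag{9}$$

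Taking expectations and applying Hoeffding's lemma gives

$$D_{KL}\big(\mathbb P(\cdot\mid S)\,\|\,\mathbb P(\cdot\mid S')\big)\le\min\{2D,\ D^2/2\}.\tag{10}$$

For $|T|=n$ and $T'=T\setminus\{x\}$, we also have

$$\|\mu_T-\mu_{T'}\|=\frac{\|\phi(x)-\mu_{T'}\|}{n}\le\frac{2R}n.\tag{11}$$

**Theorem 4.6.** Let $\mathcal D$ be the set of datasets of size $n-1$ or $n$. Put $y_U=\mu_U$, $K_U=\mathbb E\,\mathbb P(\cdot\mid A(U))$ and $p_0=\mathbb P(\cdot\mid(0,\dots,0))$. By (9), every $\mathbb P(\cdot\mid S)$ has density in $[e^{-2LBm},e^{2LBm}]$ with respect to $p_0$, and so does every $K_U$.

Apply Proposition 4.3 with $M=2LBm$ and $\zeta=4LBR^2m/(\eta n)^2$. By (11),

$$J(p_T,p_{T'})\le(96+4)\,\frac{LBR^2m}{\eta^2n^2}.$$

Both $\|\mu_S-\mu_T\|$ and $\mathrm{OPT}(T)$ are $1$-Lipschitz functions of $\mu_T$. Hence $\mathrm{exc}(S,T)\le\mathrm{exc}(S,U)+2\eta$. ∎

**Theorem 4.7.** For $u\in Y$, let $K_u=\mathbb P(\cdot\mid(a_i+u)_{i\le m})$. By (10), Proposition 4.4 applies to the compact set $Y$ with

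$$\omega(t)=\min\{2Lm\sqrt t,\ L^2m^2t/2\}.$$

For $\eta>0$ we have $2\omega(\eta^2)/\eta^2=\min\{4Lm/\eta,\ L^2m^2\}$. The privacy bound follows from (11) with $R=B$. Since $\mu_S=u$, the expected DM loss is at most $\eta^2$. For $\eta=0$, take $u=\mu_T$ and use (10) directly. ∎

## D Proof of Theorem 5.1

In this appendix $\theta\in\{\pm1\}^d$, and every loss is affine in $\theta$. Thus $\mathbb P(\theta\mid S)\propto e^{\langle\theta,h(S)\rangle}$ for a vector $h(S)$, and $\mathbb E[\theta_i\mid S]=\tanh h_i(S)$.

### D.1 A fingerprinting lemma

Split $d=bk$ coordinates into $b$ blocks of size $k$. Call $T$ a *block dataset* if each record either is zero, or has entries $\pm k^{-1/2}$ on one block and zeros elsewhere. Put $Z(T)=\sqrt k\sum_{x\in T}x$.

**Lemma D.1.** *Let $2\le\sigma\le n/(4b)$. Suppose that on every block dataset of size $n$, a method satisfies*
$$\mathbb E\|h(S)-Z(T)/\sigma\|\le\sqrt d/6 .$$
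*Then $\mathrm{Leak}_n\ge k/(162\sigma^2)$.*

*Proof.* **The random dataset.** Choose an integer $N\le n/b$ and a real $\kappa\ge1$ with

$$\sigma^2=\frac{N(N+2\kappa)}{2\kappa+1}.$$

To see that this is possible, note that for fixed $N\ge3$ the right side takes every value in $(N,N(N+2)/3]$. These intervals overlap for consecutive $N$, and $\lfloor n/b\rfloor\ge2\sigma$.

Draw $q_1,\dots,q_d$ independently, with $(1+q_i)/2\sim\mathrm{Beta}(\kappa,\kappa)$. Give each block $N$ records. Given $q$, their signs $z_{ti}$ are independent with means $q_i$. Add zero records to reach size $n$. The Beta–binomial formulas give

$$\mathbb EZ_i^2=\sigma^2,\qquad\mathbb E[q_i\mid z]=\frac{Z_i}{N+2\kappa}.$$

We also have $\mathbb EZ_i^4\le3\sigma^4$. Indeed, let $X_j$ be the sum of the first $j$ signs in coordinate $i$, and put $v_j=\mathbb EX_j^2$. The next sign has conditional mean $aX_j$, where $a=1/(j+2\kappa)$. Therefore

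$$v_{j+1}=(1+2a)v_j+1,\qquad\mathbb EX_{j+1}^4=(1+4a)\mathbb EX_j^4+(6+4a)v_j+1,$$

and $\mathbb EX_j^4\le3v_j^2$ follows by induction.

**Accuracy forces correlation.** Put $\xi=Z/\sigma$. The inequality $\tanh s\ge s/(1+s)$ for $s\ge0$ and Cauchy–Schwarz give

$$\mathbb E[\xi_i\tanh\xi_i]\ge\mathbb E\frac{\xi_i^2}{1+|\xi_i|}\ge\frac1{1+\mathbb E|\xi_i|^3}\ge\frac1{1+\sqrt3}>\frac13 .$$

Since $\tanh$ is $1$-Lipschitz and $\mathbb E\|\xi\|\le\sqrt d$,

$$\mathbb E\langle\theta,\xi\rangle\ge\frac d3-\mathbb E\big[\|\xi\|\,\|h(S)-\xi\|\big]\ge\frac d6 .$$

**Correlation forces leakage.** For each of the $bN$ non-zero records, let $W_t=\sum_i\theta_i(z_{ti}-q_i)$, where the sum is over the block of record $t$. Given $z$, the model is independent of $q$. Hence

$$\sum_t\mathbb EW_t=\frac{2\kappa}{N+2\kappa}\,\mathbb E\langle\theta,Z\rangle\ge\frac{2N}{3\sigma^2}\cdot\frac{\sigma d}6 .$$

So some $t$ has $\mathbb EW_t\ge k/(9\sigma)$.

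Let $\mathbb E_0$ refer to the experiment in which record $t$ is removed before condensation. In that experiment, given $(q,\theta)$, the $k$ terms of $W_t$ are independent, centered, and each lies in an interval of length $2$. Thus $\mathbb E_0e^{sW_t}\le e^{s^2k/2}$.

The KL divergence between the laws of $(q,z,\theta)$ in the two experiments is at most $\mathrm{Leak}_n$. The variational formula for KL divergence now gives

$$\mathrm{Leak}_n\ge\sup_{s>0}\Big(\frac{sk}{9\sigma}-\frac{s^2k}2\Big)=\frac k{162\sigma^2}.\qquad∎$$

### D.2 Linear extractor

Take $b=1$ and $k=d=\lfloor6m\eta\rfloor+1\le m/4$. Let $l(\theta,s)=1-\langle\theta,s\rangle/\sqrt d$, so that $h(S)=m\mu_S/\sqrt d$.

With $\sigma=nd/m\in[2,n/4]$, we have $Z(T)/\sigma=m\mu_T/\sqrt d$. Since $\mathrm{OPT}(T)=0$, an $\eta$-accurate method satisfies

$$\mathbb E\|h(S)-Z(T)/\sigma\|\le m\eta/\sqrt d\le\sqrt d/6 .$$

Lemma D.1 gives $\mathrm{Leak}_n\ge m^2/(162n^2d)$, which proves part 1.

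### D.3 ReLU extractor

Let $g(u)=\max(4u-3,0)$. For an integer $k\ge1$, define

$$\phi_{i,\pm}(s)=\frac{g(\pm\sqrt k\,s_i)}{\sqrt k},\qquad\psi_i=\phi_{i,+}-\phi_{i,-},\qquad l(\theta,s)=6-\frac{\langle\theta,\psi(s)\rangle}{\sqrt k},$$

where $s_i$ now denotes a coordinate of $s$.

On the unit ball, $\|\phi\|\le4$. At most $16k/9$ coordinates satisfy $|s_i|\ge3/(4\sqrt k)$. Each of them contributes a partial derivative of $l$ of size at most $4/\sqrt k$, and the other partial derivatives vanish. Hence $l$ is $(16/3)$-Lipschitz and non-negative on the ball.

**Case $\eta\ge10^{-3}/\sqrt m$.** Take

$$k=\lceil576(1+\eta\sqrt m)^2\rceil,\qquad b=\lfloor m/(4k)\rfloor,\qquad\sigma=nk/m .$$

The hypotheses on $m$ and $\eta$ give $k\le m/4$. Hence $m/8\le d=bk\le m/4$ and $2\le\sigma\le n/(4b)$.

Every record of a block dataset satisfies $\psi(x)=x$ and $\|\phi(x)\|\le1$. Sampling $m$ records with replacement shows that $\mathrm{OPT}(T)\le m^{-1/2}$. Writing $\bar\psi$ for the mean of $\psi$, we have $h(S)=m\bar\psi_S/\sqrt k$ and $Z(T)/\sigma=m\bar\psi_T/\sqrt k$. Since $\|\bar\psi_S-\bar\psi_T\|\le\sqrt2\,\|\mu_S-\mu_T\|$,

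$$\mathbb E\|h(S)-Z(T)/\sigma\|\le m\sqrt{2/k}\,\big(m^{-1/2}+\eta\big)\le\frac{\sqrt{2m}}{24}\le\frac{\sqrt d}6 .$$

Lemma D.1 gives $\mathrm{Leak}_n\ge m^2/(162n^2k)$. In this case $k=O(\eta^2m)$, so the claim follows.

**Case $\eta<10^{-3}/\sqrt m$.** Take $k=1$ and $d=m$. On the unit ball, $\phi(s)$ has at most one non-zero coordinate, and its value is at most $1$. So $\mu_S$ has at most $m$ non-zero coordinates out of $2m$. Put

$$N=\lfloor n/(3m)\rfloor\ge\frac n{6m},\qquad D=\max\big\{1,\lceil156\eta n/\sqrt m\rceil\big\}\le N .$$

For $z\in\{\pm1\}^m$, let $T_z$ contain $N+D$ copies of $z_ie_i$ and $N$ copies of $-z_ie_i$ for each $i$, padded with zeros to size $n$. The vector $n\mu_{T_z}$ equals $N+D$ on the *heavy* coordinates $(i,z_i)$, and $N$ on the *light* coordinates $(i,-z_i)$. Since $m(N+D)\le n$, one synthetic sample can match one heavy coordinate exactly. Thus $n\,\mathrm{OPT}(T_z)\le\sqrt m\,N$.

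Call $i$ *good* for $S$ if $n\mu_S$ is zero on $(i,-z_i)$ and at least $(N+D)/2$ on $(i,z_i)$. Let $r$ be the number of indices that are not good.

Suppose that $u$ heavy coordinates of $n\mu_S$ are zero, and that $u'$ lie strictly between $0$ and $(N+D)/2$. Then at most $u$ light coordinates are non-zero. So $r\le2u+u'$, and

$$n^2\|\mu_S-\mu_{T_z}\|^2\ge u(N+D)^2+(m-u)N^2+u'\frac{(N+D)^2}4\ge mN^2+rND .$$

Using $r\le m$ and $D\le N$, we deduce

$$\mathrm{exc}(S,T_z)\ge\frac{\sqrt{mN^2+rND}-\sqrt m\,N}{n}\ge\frac{rD}{3n\sqrt m}.$$

An $\eta$-accurate method therefore has $\mathbb Er\le m/52$.

For good $i$, we have $z_ih_i(S)\ge mN/(2n)\ge1/12$, and $\tanh(1/12)\ge1/13$. Hence, for every $z$,

$$\frac1m\sum_i\mathbb E[z_i\theta_i]\ge\frac1{13}-\frac{2\,\mathbb Er}m\ge\frac1{26}.$$

Averaging over $z$, we find $z$ and $z'$ that differ in a single coordinate $i$, and for which the means of $\theta_i$ differ by at least $1/13$. The laws $p_{T_z}$ and $p_{T_{z'}}$ are then at total variation distance at least $1/26$.

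The two datasets differ by $D$ replacements, so they are joined by a chain of $2D$ leave-one-out pairs of sizes $n$ and $n-1$. For one of these pairs the total variation distance is at least $1/(52D)$. Pinsker's inequality gives

$$\mathrm{Leak}_n\ge\frac1{1352\,D^2},$$

which proves part 2. ∎

## E Proof of Proposition 5.2

Index the input coordinates by the pairs $(t,\pm)$, $t\le n$, and by the vectors $v\in\{\pm1\}^n$. With $g$ as in Appendix D.3, define two maps into $\mathbb R^n$:

$$V(s)=\sum_vg(s_v)\,v,\qquad\phi(s)=\frac{V(s)}n+\sum_t\big(g(s_{t,+})-g(s_{t,-})\big)e_t .$$

On the unit ball at most one of the values of $g$ is non-zero. Therefore $\|\phi\|\le1$, and each $V_t$ is $4$-Lipschitz with values in $[-1,1]$.

Let $z\in\{\pm1\}^n$ be uniform, and let $T_z$ consist of the $n$ basis vectors indexed by $(t,z_t)$. Then $\mu_{T_z}=z/n$. Taking $m$ copies of the basis vector indexed by $z$ shows that $\mathrm{OPT}(T_z)=0$.

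Let $\bar V$ be the mean of $V$ over $S$, and put $r_t=|\bar V_t-z_t|=1-z_t\bar V_t$. The vectors $n\mu_S$ and $\bar V$ differ in at most $m$ coordinates. By Cauchy–Schwarz, an $\eta$-accurate method satisfies

$$\mathbb E\sum_tr_t\le n^{3/2}\eta+2m\le\frac n6.\tag{12}$$

**Part 1.** Choose $t$ with $\mathbb Er_t\le1/6$. Take $\theta\in\{\pm1\}$ and $l(\theta,s)=1-\theta V_t(s)/m$. Then

$$\mathbb E[z_t\theta]=\mathbb E\tanh(1-r_t)\ge\tanh1-\tfrac16>\tfrac12 .$$

If record $t$ is removed, $\theta$ is independent of $z_t$ and this expectation is zero. So for some $z$, the two model laws are at total variation distance at least $1/4$. Pinsker's inequality gives $\mathrm{Leak}_n\ge1/8$.

**Part 2.** Split $\{1,\dots,n\}$ into groups $I_1,\dots,I_m$ of equal size. Let $\theta=((i_j,w_j))_{j\le m}$, with $i_j\in I_j$ and $w_j\in\{\pm1\}$. Take

$$l(\theta,s)=1-\frac1m\sum_jw_jV_{i_j}(s).$$

Given $S$, the pairs are independent, and $(i_j,w_j)=(t,w)$ has probability proportional to $e^{w\bar V_t}$. For $t\in I_j$, let $W_t=z_tw_j\mathbf 1\{i_j=t\}$. We have $\sinh(1-r)\ge\sinh1-r\cosh1$ for $r\in[0,2]$, and $1\le\cosh\bar V_t\le\cosh1$. Therefore

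$$\mathbb E\Big[\sum_{t\in I_j}W_t\ \Big|\ S,z\Big]=\frac{\sum_{t\in I_j}\sinh(1-r_t)}{\sum_{t\in I_j}\cosh\bar V_t}\ge\tanh1-\cosh(1)\,\frac mn\sum_{t\in I_j}r_t .$$

Summing over $j$ and using (12) gives $\sum_t\mathbb EW_t\ge m/2$. Fix $t$ with $\mathbb EW_t\ge m/(2n)$.

If record $t$ is removed, $W_t$ takes each of the values $\pm1$ with the same probability $\alpha\le\cosh(1)\,m/(2n)$. Under $(\varepsilon,\delta)$-DP, the experiment with record $t$ present satisfies

$$\mathbb P(W_t=1)\le e^\varepsilon\alpha+\delta,\qquad\mathbb P(W_t=-1)\ge e^{-\varepsilon}\alpha-\delta .$$

Hence $m/(2n)\le2\alpha\sinh\varepsilon+2\delta$. At $\varepsilon=1/5$ we have $2\sinh(1/5)\cosh(1)<0.63$, and so $\delta\ge m/(11n)$. ∎
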